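# A single maximal ball shows that approximation by neural networks is not continuous

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kainen, Kůrková and Vogt proved that, for an infinite linearly independent subset $G$ of a suitable Banach space, such as $\mathscr{L}_p$ with $1<p<\infty$, best approximation from $span_n\,G$ cannot be continuous, even near zero. Their proof rests on Vlasov's theorem on the convexity of Chebyshev sets. We give a one-page proof that uses only completeness and the Hahn–Banach theorem. It constructs one maximal ball, at whose center every best approximation operator is discontinuous. The companion theorem on near best approximation by finite unions of subspaces is derived in a few lines from Brouwer's theorem, with an explicit constant.

*Keywords:* Best approximation; One-hidden-layer neural networks; Continuous selection; Metric projection; Nested balls; Strictly convex dual

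## 1. Introduction

A network with one hidden layer of $n$ units and a linear output computes a linear combination of $n$ members of a set $G$ of functions. Such combinations form a set, $span_n\,G$, which is invariant under scaling but usually not convex. It is natural to ask whether an optimal network can be made to depend continuously on the function being approximated.

Kainen et al. [10] gave a negative answer. They showed that if a Banach space and its dual are strictly convex, then a non-convex subset has no continuous best approximation operator. If the subset is positively homogeneous, there is none on any neighborhood of zero [10, Theorems 3.4 and 3.5]. Their theorem on networks [10, Theorem 4.2] is a special case. They also ruled out continuous near best approximation by finite unions of finite-dimensional subspaces, a topic pursued in [11,12].

The proof in [10] first shows that continuity forces uniqueness of nearest points, and then quotes a theorem of Vlasov [15], which carries most of the difficulty. The standard proof of that theorem has four stages (see [1,5,9,16]).

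1. Continuity implies that the distance function has slope one off the set.
2. A variational principle, itself proved by an infinite construction, shows that the set is "almost convex".
3. Almost convexity is applied infinitely often to produce an unbounded nested sequence of balls.
4. The union of these balls is shown to be a half-space.

Shorter proofs are available in Hilbert space [2,4], but they depend on the inner product. Nor can one argue from uniqueness alone: a recent preprint of Bardamov and Skvortsov [3] constructs non-convex sets with unique nearest points in Hilbert space.

In this paper we return to the classical Euclidean argument for the Bunt–Motzkin theorem (see [13, Section 1.2]), which takes a largest ball lying between two points of the set and then enlarges it. One change makes this work in Banach spaces: a ball whose center is at distance $\rho$ from the set is given the radius $\rho-1/\rho$. This is smaller than $\rho$, so the ball misses the set. It also grows faster than $\rho$, so a first-order estimate suffices to enlarge the ball. A single convergent sequence then replaces the two levels of infinite construction above. The uniqueness step, almost convexity and the half-space theorem are not needed.

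Section 2 fixes notation and states the textbook facts we use. Section 3 contains the proofs, and Section 4 specializes them to networks. Section 5 discusses the sources of the individual steps and the role of the hypotheses.

## 2. Preliminaries

All spaces are real. In a normed linear space $X$, we write $[a,b]$ for the segment with ends $a$ and $b$, and $B(x,r)$ for the *open* ball with center $x$ and radius $r$. A set $Z$ is *positively homogeneous* if $\lambda Z=Z$ for all $\lambda>0$. The linear combinations of at most $n$ elements of $G\subseteq X$ form the set $span_n\,G$.

For a non-empty set $Z\subseteq X$, put
$$\rho(x)=\inf_{z\in Z}\|x-z\|,\qquad P_Z(x)=\{z\in Z:\|x-z\|=\rho(x)\}.$$
The function $\rho$ is continuous. If $Z$ is positively homogeneous, then $\rho(\lambda x)=\lambda\rho(x)$ for $\lambda>0$. A *best approximation operator* on $N\subseteq X$ is a map $\phi:N\to Z$ with $\phi(x)\in P_Z(x)$ for all $x\in N$.

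The dual $X^*$ is *strictly convex* if $\|f+h\|<2$ for any two distinct functionals $f,h$ of norm one. The space $X$ is *smooth* if each unit vector $x$ has only one functional $f$ with $\|f\|=f(x)=1$. The first property implies the second, since two such functionals have a sum of norm 2. For $1<p<\infty$, the dual of $\mathscr{L}_p$ is $\mathscr{L}_q$ with $q=p/(p-1)$, and it is strictly convex because the function $s\mapsto|s|^q$ is.

We use two forms of the Hahn–Banach theorem, and Brouwer's theorem. The main result needs only (H1).

(H1) *If $U\subseteq X$ is non-empty, open and convex and $a\notin U$, then there is $f\in X^*$ of norm one with $f(u)<f(a)$ for all $u\in U$.*

(H2) *If $x$ is at distance 1 from a subspace $Y$, then there is $f\in X^*$ vanishing on $Y$ with $\|f\|=f(x)=1$.*

(B) *Every continuous map of a closed ball in a finite-dimensional normed space into itself has a fixed point.*

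## 3. Discontinuity of best approximations

We begin by showing that nested balls cannot grow indefinitely between the two ends of a segment.

**Lemma 3.1.** *Let $X$ be a normed linear space with strictly convex dual, and let $0\in[a,b]$. Suppose that $x_k\in X$ and $r_k>0$ satisfy $x_0=0$ and $\|x_{k+1}-x_k\|\le r_{k+1}-r_k$ for all $k\ge0$. If no ball $B(x_k,r_k)$ contains $a$ or $b$, then $(x_k)$ is a Cauchy sequence.*

**Proof.** The balls increase, so their union $U$ is open and convex, and it contains $0$. By (H1), there are functionals $f,h$ of norm one with $f<f(a)$ and $h<h(b)$ on $U$. In particular, $f(a)>0$ and $h(b)>0$. Since $0\in[a,b]$, this forces $f\ne h$, and so $\|f+h\|<2$.

Taking suprema over $B(x_k,r_k)$ gives $f(x_k)+r_k\le f(a)$ and $h(x_k)+r_k\le h(b)$. Adding these and using $\|x_k\|\le r_k$, we get
$$(2-\|f+h\|)\,r_k\le f(a)+h(b).$$
Thus $(r_k)$ is bounded, and hence $\sum_k\|x_{k+1}-x_k\|<\infty$. $\square$

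The next theorem is the main result. It contains [10, Theorem 3.4].

**Theorem 3.2.** *Let $X$ be a Banach space with strictly convex dual, and let $Z\subseteq X$ be non-convex. Then there is a point $x\in X$ such that no best approximation operator defined on a neighborhood of $x$ is continuous at $x$.*

**Proof.** After a translation, there are $a,b\in Z$ with $0\in[a,b]$ and $0\notin Z$. If $\rho(0)=0$, then $P_Z(0)$ is empty and we take $x=0$. Otherwise, multiply the norm by a constant so that $\rho(0)=2$. On the closed set $W=\{y:\rho(y)\ge2\}$ define
$$r(y)=\rho(y)-\frac1{\rho(y)},\qquad\quad y\preceq y'\iff\|y'-y\|\le r(y')-r(y).$$
The function $r$ is continuous and positive, and $B(y,r(y))$ misses $Z$. The relation $\preceq$, which expresses inclusion of these balls, is reflexive and transitive.

*There is a maximal ball.* Put $x_0=0$. Given $x_k$, choose $x_{k+1}\succeq x_k$ that nearly minimizes $1/r$:
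$$\frac1{r(x_{k+1})}\le\frac1{r(y)}+2^{-k}\qquad\text{for all }y\succeq x_k. \tag{1}$$
By Lemma 3.1 and completeness, $(x_k)$ converges to some $x\in W$. By transitivity and continuity, $x\succeq x_k$ for all $k$. So any $y\succeq x$ satisfies (1) for every $k$, and letting $k\to\infty$ gives
$$r(y)\le r(x)\qquad\text{for all }y\succeq x. \tag{2}$$

*Continuity would enlarge it.* Suppose that $\phi$ is a best approximation operator near $x$ which is continuous at $x$. Put $\delta=\rho(x)$ and $y_t=x+t(x-\phi(x))$ for small $t\ge0$. Then
$$y_t-\phi(y_t)=(1+t)\bigl(x-\phi(y_t)\bigr)+t\bigl(\phi(y_t)-\phi(x)\bigr).$$
Since $\|x-\phi(y_t)\|\ge\delta$, it follows that
$$(1+t)\delta-t\,\|\phi(y_t)-\phi(x)\|\;\le\;\rho(y_t)\;\le\;\|y_t-\phi(x)\|=(1+t)\delta. \tag{3}$$
Hence $\rho(y_t)$ has right derivative $\delta>0$ at $t=0$, and in particular $y_t\in W$ for small $t$. By the chain rule, $r(y_t)$ has right derivative $\delta+1/\delta$ at $t=0$. For small $t>0$ we therefore have
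$$r(y_t)-r(x)>t\delta=\|y_t-x\|.$$
Thus $y_t\succeq x$ and $r(y_t)>r(x)$, contrary to (2). $\square$

For a positively homogeneous set, scaling moves the discontinuity arbitrarily close to zero. This gives [10, Theorem 3.5].

**Theorem 3.3.** *Let $X$ be a Banach space with strictly convex dual, and let $Z\subseteq X$ be positively homogeneous and non-convex. Then no neighborhood $N$ of zero carries a continuous best approximation operator.*

**Proof.** Take $x$ as in Theorem 3.2, and choose $\lambda>0$ with $\lambda x$ in the interior of $N$. If $\phi$ were a continuous best approximation operator on $N$, then $y\mapsto\lambda^{-1}\phi(\lambda y)$ would be one on the neighborhood $\lambda^{-1}N$ of $x$. $\square$

We turn to near best approximation. Three conditions on a map $\phi:X\to Z$ are considered in [10], each required for all $x\in X$:

(i) the distance from $\phi(x)$ to $P_Z(x)$ is at most $\varepsilon$;

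(ii) $\|x-\phi(x)\|\le\rho(x)+\varepsilon$;

(iii) $\|x-\phi(x)\|\le(1+\varepsilon)\rho(x)$.

They are treated there by means of another theorem of Vlasov [14] and a connectedness argument. It is quicker to compare worst-case errors on a ball. The following result contains [10, Theorem 3.6].

**Theorem 3.4.** *Let $X$ be a smooth normed linear space. Let $Z$ be a non-empty union of subspaces such that $E=span\,Z$ is finite-dimensional and $Z\neq E$. Then*
$$c:=\max\{\rho(x):x\in E,\ \|x\|=1\}<1,$$
*whereas every continuous $\phi:X\to Z$ satisfies*
$$\max\{\|x-\phi(x)\|:x\in E,\ \|x\|\le R\}\ge R\qquad\text{for all }R>0. \tag{4}$$
*Consequently, such a map satisfies neither* (i) *nor* (ii) *for any $\varepsilon>0$, and it does not satisfy* (iii) *if $(1+\varepsilon)c<1$.*

**Proof.** Since $0\in Z$, we have $c\le1$. Suppose that $\rho(x)=\|x\|=1$ for some $x\in E$. For each $z\in Z$, the subspace $span\{z\}\subseteq Z$ is at distance 1 from $x$, so (H2) gives $f$ with $\|f\|=f(x)=1$ and $f(z)=0$. By smoothness, $f$ does not depend on $z$. Then $f$ vanishes on $E$, although $f(x)=1$. Hence $c<1$.

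Suppose that the maximum in (4) is $M<R$. The set $E\setminus Z$ is non-empty and positively homogeneous, so it contains a point $m$ with $\|m\|\le R-M$. The map $x\mapsto m+x-\phi(x)$ sends $\{x\in E:\|x\|\le R\}$ into itself. By (B) it has a fixed point $x$. But then $\phi(x)=m\notin Z$, a contradiction.

By (4), condition (ii) would give $R\le cR+\varepsilon$ for all $R>0$, which is false for large $R$. Condition (i) implies (ii) by the triangle inequality. Finally, (iii) would give $1\le(1+\varepsilon)c$. $\square$

## 4. Application to neural networks

Let $G$ be the set of functions on a measurable set $\Omega\subseteq\mathbb{R}^d$ that one hidden unit can compute. Networks with $n$ such units and a linear output compute exactly the members of $span_n\,G$. This set is positively homogeneous, so only its non-convexity remains to be checked. We do this as in [10].

**Lemma 4.1.** *If $n\ge1$ and $G$ is a linearly independent set with more than $n$ elements, then $span_n\,G$ is not convex.*

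**Proof.** Take distinct $g_0,\dots,g_n\in G$. Both $2g_0$ and $2(g_1+\dots+g_n)$ lie in $span_n\,G$. By independence, their midpoint $g_0+\dots+g_n$ does not. $\square$

Theorem 3.3 and Lemma 4.1 together give the following statement, which includes [10, Theorem 4.2].

**Theorem 4.2.** *Let $X$ be a Banach space with strictly convex dual, for instance $\mathscr{L}_p(\Omega)$ with $1<p<\infty$. Let $n\ge1$, and let $G\subseteq X$ be linearly independent with more than $n$ elements. Then no neighborhood of zero in $X$ admits a continuous best approximation operator into $span_n\,G$.*

References for the linear independence of hyperbolic tangent, Heaviside and Gaussian units, after removal of redundant parameters, are collected in [10, Section 4].

When only finitely many units are available, Theorem 3.4 applies, because $\mathscr{L}_p(\Omega)$ is smooth. We recover [10, Theorem 4.3], with an explicit range for $\varepsilon$ in (iii).

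**Theorem 4.3.** *Let $1<p<\infty$, and let $Z\subseteq\mathscr{L}_p(\Omega)$ be a non-empty finite union of finite-dimensional subspaces which is not a subspace. Let $c<1$ be as in Theorem 3.4. Then every continuous map $\mathscr{L}_p(\Omega)\to Z$ violates* (i) *and* (ii) *for all $\varepsilon>0$, and violates* (iii) *whenever $(1+\varepsilon)c<1$.*

## 5. Discussion

Several steps in Section 3 have earlier sources, besides the largest-ball scheme mentioned in the introduction.

- Moving away from the nearest point to show that $\rho$ has slope one, as in (3), is Vlasov's idea [15,16].
- Lemma 3.1 is a special case, proved directly, of his result on unbounded nested sequences of balls.
- The nearly optimal choice (1) is the familiar device from proofs of the principles of Ekeland [8] and of Brézis and Browder [6].
- The proof of (4) is the usual argument that a map close to the identity on a ball covers a neighborhood of the center. It is close in spirit to the topological lower bounds of DeVore et al. [7].

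What we add is the radius $\rho-1/\rho$, which lets the first three steps be combined around one sequence, and the direct comparison of worst-case errors in Theorem 3.4. With the radius $\rho$ itself, (3) would give inclusion of the balls only up to an error $o(t)$. The correction gains $t/\delta+o(t)$, which absorbs that error.

Strict convexity of $X$, assumed in [10], is never used. We do not claim its removal from the main theorem as new, since this can also be deduced from the form of Vlasov's theorem in [5].

The remaining hypotheses on the norm cannot simply be dropped. Let $Z$ be the union of the coordinate axes in $\mathbb{R}^2$, and consider the retraction from [10, Section 3],
$$\phi(s,t)=(s-\mu\,\mathrm{sgn}\,s,\;t-\mu\,\mathrm{sgn}\,t),\qquad\mu=\min(|s|,|t|).$$
For the maximum norm, this is a continuous best approximation operator onto a non-convex set. For the Euclidean norm, it satisfies (iii) with $1+\varepsilon=\sqrt2$, while $c=1/\sqrt2$. Theorem 3.4 therefore shows that no continuous map achieves a smaller factor for this set, and the example shows that the condition $(1+\varepsilon)c<1$ cannot be relaxed in general.
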